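\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}[thm]{Problem}
\newenvironment{pf}{\par\noindent\textit{Proof: }}{\hfill$\square$\par\medskip}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
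\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Small-Signal Aggregation of a Lossless Multilevel Power System\\
with an Order Independent of Its Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multilevel control of a distribution network requires a small dynamic model of the lower levels, which is usually obtained by assuming that they swing coherently. This paper removes that assumption for the linearized angle, frequency and voltage dynamics of a lossless radial network. Suppose that each feeder is stable when its supply bus is held fixed, and that all damping-to-inertia ratios exceed $\gamma>0$. Then each feeder can be replaced by a static load and $O((1+\ell)\log(2/\eps))$ classical machines, with relative error $\eps$ on a frequency band $[\omega_1,\omega_2]$, where $\ell=2(\omega_2-\omega_1)/\gamma+\ln(\omega_2/\omega_1)$. The replacement is made bottom-up. The bound does not depend on the number of buses, the number of levels, the line strengths or the loading. No linear model achieves a better worst-case order, up to constants. For a stable network with $n_H$ retained buses, $O((n_H/\eps)\log(2n_H/\eps))$ machines per feeder reproduce the normalized power-to-frequency response within $\eps$ at all frequencies. This dependence on $\eps$ is optimal up to the logarithm. A small-gain condition then transfers a controller from the aggregated network to the full one.
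\end{abstract}
\begin{quote}
power distribution network; dynamic equivalent; multilevel control.
\end{quote}

\section{Introduction}
A future distribution network will contain far more dynamic devices than a control design can represent individually. Wu, van Schuppen and Lin \cite{WSL} organize such a network into six levels with about a million buildings. They design storage controllers for the 111 buses of the three highest levels. Each of these buses is an aggregate whose sources and loads are assumed to be synchronized, and the dynamics of the lower levels are omitted. Their stability and performance results concern this aggregated model. To apply such results to the physical network, one has to know what a level must report about the dynamics below it, and whether the errors grow as the reports are passed upward.

The classical basis for aggregation is coherency \cite{Chow}. A group of machines responds like a single machine when its internal connections are sufficiently strong \cite{Min}. A radial feeder need not have this property. Kron reduction needs no coherency, but it eliminates only static variables \cite{Kron}. Recent reductions of radial feeders likewise control the error of the steady-state voltages \cite{Mokhtari}.

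Model reduction provides a second approach. Clustering preserves a network structure \cite{Ishizaki,Cheng}, and variants of interpolation and balanced truncation preserve a second-order structure \cite{Beattie,Dorschky}. Modular reduction derives the accuracy that each subsystem must meet for the interconnection to remain stable and accurate \cite{Zhang}. In these works the error is evaluated from the particular model at hand.

Approximation theory, in contrast, gives a priori rates. Rational interpolants of Stieltjes functions converge geometrically \cite{Gonchar} and can be realized as networks \cite{Druskin}. Networks with proportional damping admit a similar synthesis \cite{Gondolo}. Algebraic rates for uniform rational approximation, without any network structure, follow from the theory of Hankel operators \cite{Peller}.

However, a power network has nonproportional damping, and its second-order angle dynamics are coupled to first-order voltage dynamics. We know of no result that bounds the size of its equivalent before the network is given and also returns a power network. This paper proves such a result for linearized lossless radial networks whose feeders are stable with their supply bus fixed, and whose damping-to-inertia ratios exceed $\gamma$. The contributions are the following.
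\begin{enumerate}
\item Bottom-up aggregation into classical machines reproduces every feeder exactly at any prescribed finite set of complex frequencies in the domain of Section~\ref{sec:agg}, for any number of levels (Theorem~\ref{thm:exact}). On a frequency band, $6\lceil\ell/4\rceil\lceil\log_2(12/\eps)\rceil$ machines per feeder give relative error $\eps$ (Theorem~\ref{thm:band}).
\item For a stable network, the interpolation points can be adapted to the network so that the error is small at all frequencies. Their number depends only on the accuracy and on the number of retained buses (Theorem~\ref{thm:all}). This yields a stability certificate for distributed and centralized linear controllers (Corollary~\ref{cor:control}).
\item Among all linear models, the first order is optimal up to constants, and the second is optimal in $\eps$ up to a logarithm (Theorem~\ref{thm:lower}).
\end{enumerate}

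The main step is the substitution $z=s^2+\gamma s$. It turns every feeder, whatever its damping, into a Stieltjes function of $z$. This is a damped version of the known representation of friction by a continuum of undamped oscillators \cite{Figotin}. The error estimates use the Schwarz--Pick lemma and nonnegative test functions, as in the classical moment problem \cite{Akhiezer}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:feeder} derives the representation of a feeder. Section~\ref{sec:agg} constructs the aggregated network. Section~\ref{sec:closed} treats local feedback, and Section~\ref{sec:all} treats all frequencies and general controllers. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Problem formulation}\label{sec:problem}
We use the lossless model of \cite{WSL} at every bus of a rooted tree with bus set $\V$. For a square matrix, $\Im X=(X-X^*)/(2\ii)$ and $\Re X=(X+X^*)/2$. The norm $\|\cdot\|$ is the spectral norm, $\CC^+$ is the open upper half-plane, and $C$ denotes absolute constants.

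\begin{defn}{\em Full power system.}
For $i\in\V$,
\begin{equation}\label{eq:model}
m_i\ddot\theta_i+d_i\dot\theta_i=-\frac{\partial U}{\partial\theta_i}+u_{i,\omega},\qquad
\tau_i\dot v_i=-v_i\frac{\partial U}{\partial v_i}+u_{i,v},
\end{equation}
where $m_i,d_i,\tau_i>0$, every line has susceptance $b_{ij}>0$, and
\[
U=\sum_{i\in\V}\Big(-P_i\theta_i+k_iv_i-Q_i\ln v_i-\tfrac12b_{ii}v_i^2\Big)
-\sum_{\text{lines }\{i,j\}}b_{ij}v_iv_j\cos(\theta_i-\theta_j).
\]
\end{defn}

Fix a synchronous state $(\theta^\circ,v^\circ)$ with $v_i^\circ>0$. We work in the frame that rotates with it, which only shifts the constants $P_i$. In the coordinates $\xi_i=(\theta_i-\theta_i^\circ,\ v_i/v_i^\circ-1)$, the linearization of \eqref{eq:model} is
\begin{equation}\label{eq:lin}
M\ddot\xi+D\dot\xi+H\xi=u,\qquad M_i=\diag(m_i,0),\quad D_i=\diag(d_i,\tau_iv_i^\circ),
\end{equation}
where $H$ is the Hessian of $U$ with respect to $\xi$. For a line $\{i,j\}$, the block
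\begin{equation}\label{eq:block}
H_{ij}=b_{ij}v_i^\circ v_j^\circ
\begin{bmatrix}-\cos\theta_{ij}^\circ&\sin\theta_{ij}^\circ\\-\sin\theta_{ij}^\circ&-\cos\theta_{ij}^\circ\end{bmatrix},
\qquad \theta_{ij}^\circ=\theta_i^\circ-\theta_j^\circ,
\end{equation}
is invertible.

\begin{defn}{\em Retained buses and feeders.}
The retained buses form a connected set $\V_H$ of $n_H$ buses that contains the root. Inputs act only at these buses. For any bus $p$, the feeder $\F_p$ is the union of the subtrees rooted at the non-retained children of $p$. We call $p$ its supply bus. Empty feeders are ignored.
\end{defn}

\begin{defn}{\em Star of classical machines.}
A classical machine at $p$ is a new bus with angle $\phi$, constant unit voltage, inertia $m>0$ and damping $\gamma m$. It adds $-P\phi-bv_p\cos(\theta_p-\phi)$ to $U$, where $b>0$. It is in equilibrium at a load angle $\delta=\theta_p^\circ-\phi^\circ\in(-\pi/2,\pi/2)$. A star at $p$ consists of finitely many such machines and a static load, that is, a change of $P_p$, $Q_p$ and $b_{pp}$.
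\end{defn}

The following assumption is in force throughout.

\begin{assum}\label{ass}{\em Conditions for aggregation.}
\begin{enumerate}
\item \textbf{Damping.} There is a $\gamma>0$ with $d_i>\gamma m_i$ for all $i\in\V$.
\item \textbf{Feeders.} For every feeder $\F$, the principal submatrix $H_\F$ of $H$ is positive definite.
\end{enumerate}
\end{assum}

\begin{rem}
The second condition says that a feeder is exponentially stable when its supply bus is held fixed; see the proof of Proposition~\ref{prop:stab}. It follows from the Hessian conditions of \cite{WSL}, if these are imposed on the whole network with a retained reference bus.
\end{rem}

\begin{prob}{\em Aggregation of a multilevel power system.}
\begin{enumerate}
\item How many machines does a star need in order to replace an arbitrary feeder with a given accuracy?
\item Can the stars be formed level by level without accumulation of errors?
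\item When is a controller for the aggregated network valid for the full network?
\end{enumerate}
\end{prob}

\section{Dynamic model of a feeder}\label{sec:feeder}
In this section the buses of a feeder may already carry stars. The machine angles are then included among the coordinates of the feeder.

\begin{defn}{\em Dynamic stiffness.}
Collect the terms of $U$ that involve a feeder $\F$ with supply bus $p$. Write their Hessian in $(\xi_p,\xi_\F)$ as $\left[\begin{smallmatrix}H_0&E^\top\\E&H_\F\end{smallmatrix}\right]$. The dynamic stiffness of the feeder is the symmetric $2\times2$ matrix
\[
K(s)=H_0-E^\top(M_\F s^2+D_\F s+H_\F)^{-1}E .
\]
The stiffness of a star is defined in the same way and includes its static load.
\end{defn}

The feeder enters the linearized equation of $p$ only through $K(s)\xi_p$. Under a common shift of all angles, $U$ changes linearly. Hence the Hessian annihilates this shift, and
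\begin{equation}\label{eq:static}
K(0)=\diag(0,\beta)\quad\text{for some }\beta\in\R.
\end{equation}

Put $z=s^2+\gamma s$ and $\sigma(z)=-\gamma/2+\sqrt{z+\gamma^2/4}$, with the principal root. For $\Re s>-\gamma/2$ we have $\sigma(z)=s$, and therefore
\begin{equation}\label{eq:A}
Ms^2+Ds+H=A[z]:=Mz+(D-\gamma M)\sigma(z)+H .
\end{equation}
Square brackets denote functions of $z$, so that $K(s)=K[s^2+\gamma s]$. A real frequency $\omega>0$ corresponds to $z=-\omega^2+\ii\gamma\omega\in\CC^+$.

We use the Stieltjes representation theorem \cite[Ch.~7]{Schilling}. Let $f$ be holomorphic on $\CC\setminus(-\infty,0]$, with $f\ge0$ on $(0,\infty)$, $\Im f\le0$ on $\CC^+$, and $f(+\infty)=0$. Then
\begin{equation}\label{eq:stieltjes}
f(z)=\int_{[0,\infty)}\frac{\dd\rho(\lambda)}{z+\lambda}
\end{equation}
for a unique positive measure $\rho$. On an interval where $f$ has continuous boundary values, $\rho$ has density $-\pi^{-1}\Im f(-\lambda+\ii0)$. By polarization, the same holds for symmetric matrix functions, with a real positive semidefinite matrix measure.

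\begin{lem}\label{lem:star}{\em Stiffness of a star.}
Let $\kappa_j,\lambda_j>0$ and $\chi_j,\beta\in\R$, and write $e_\chi=(1,\chi)^\top$. There is a star with $r$ machines and stiffness
\begin{equation}\label{eq:star}
\widehat K[z]=\diag(0,\beta)+\sum_{j=1}^r\kappa_j\frac{z}{z+\lambda_j}\,e_{\chi_j}e_{\chi_j}^\top
\end{equation}
whose contribution to $\partial U/\partial\xi_p$ at the synchronous state is any prescribed vector.
\end{lem}
\begin{pf}
For one term, choose $\tan\delta=\chi$, $bv_p^\circ\cos\delta=\kappa$, $m=\kappa/\lambda$ and $P=-bv_p^\circ\sin\delta$. The quadratic form of the Hessian of this machine is
\[
\kappa\big(e_\chi^\top\xi_p-(\phi-\phi^\circ)\big)^2-\kappa\chi^2\xi_{p,2}^2 .
\]
Eliminating $\phi$ gives $\kappa z(z+\lambda)^{-1}e_\chi e_\chi^\top-\diag(0,\kappa\chi^2)$.

A static load $(\Delta P,\Delta Q,\Delta b)$ adds $(-\Delta P,\,-\Delta Q-\Delta b\,(v_p^\circ)^2)$ to the gradient and $\diag(0,\Delta Q-\Delta b\,(v_p^\circ)^2)$ to the Hessian. These three numbers can be chosen independently.
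\end{pf}

The next lemma shows that an arbitrary feeder has the same form, with an integral in place of the sum.

\begin{lem}\label{lem:rep}{\em Representation of a feeder.}
If $H_\F\succ0$, there is a finite real positive semidefinite matrix measure $\nu$ on $(0,\infty)$ with
\begin{equation}\label{eq:rep}
K[z]=K[0]+\int\frac{z}{z+\lambda}\dd\nu(\lambda).
\end{equation}
On some interval, $\nu$ has a continuous positive definite density. In particular, $\Im K\succ0$ on $\CC^+$.
\end{lem}
\begin{pf}
Let $A[z]$ be the matrix \eqref{eq:A} of the feeder. The diagonal matrix $D-\gamma M$ is positive at the original buses. It is zero at the machines, where $M$ is positive. Since $\Im\sigma>0$ on $\CC^+$, we have $\Im A\succ0$ there, and hence $\Im A^{-1}\prec0$. Since $H_\F\succ0$, we also have $A[z]\succ0$ for real $z>-\lambda_0$, with some $\lambda_0>0$. Finally, $A^{-1}\to0$ as $z\to+\infty$. Thus $H_0-K=E^\top A^{-1}E$ has the form \eqref{eq:stieltjes}, with $\rho$ supported in $[\lambda_0,\infty)$. Setting $\dd\nu=\dd\rho/\lambda$ gives \eqref{eq:rep}.

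Now take $\lambda>\gamma^2/4$ different from the finitely many values $\kappa/m$ of the machines in the feeder, and let $A=A[-\lambda+\ii0]$. Then
\[
\Im A=\sqrt{\lambda-\gamma^2/4}\,(D-\gamma M).
\]
Suppose that $Ax=Ea$ and $x^*(\Im A)x=0$. Then $x$ vanishes at the original buses. No machine of the feeder is attached to $p$, so the equation of each machine reduces to $(\kappa-m\lambda)x_\phi=0$. Hence $x=0$, and then $a=0$ by \eqref{eq:block}.

Applied with $a=0$, this argument shows that $A$ is invertible. Applied with $x=A^{-1}Ea$, it shows that $a^*(\Im K[-\lambda+\ii0])a=x^*(\Im A)x>0$ for $a\ne0$. The density of $\nu$ is therefore continuous and positive definite near $\lambda$.
\end{pf}

\section{Bottom-up aggregation of the power system}\label{sec:agg}
A \emph{node set} $\Z$ is a list of $N$ points of $\CC^+$ in the variable $z$, with repetitions allowed. Two holomorphic functions \emph{agree on} $\Z$ if their difference vanishes at these points with at least the listed multiplicities. Agreement is preserved by sums and products, and by inverses where they exist.

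\begin{lem}\label{lem:one}{\em Replacement of one feeder.}
For every feeder with $H_\F\succ0$ and every node set of size $N$, there is a star with at most $6N$ machines that preserves the synchronous state and whose stiffness agrees with $K$ on $\Z$ and at $z=0$.
\end{lem}
\begin{pf}
For a symmetric $2\times2$ function $f$, let $y(f)\in\R^{6N}$ list the real and imaginary parts of the values and derivatives specified by $\Z$. Let $\mathcal C$ be the convex cone generated by the vectors
\[
y\Big(\frac{z}{z+\lambda}e_\chi e_\chi^\top\Big),\qquad\lambda>0,\ \chi\in\R,
\]
and let $\mathcal L$ be its linear span. The matrices $e_\chi e_\chi^\top$ span all real symmetric matrices. By \eqref{eq:rep}, the vector $y_0=y(K-K[0])$ thus belongs to $\mathcal L$.

Suppose that $y_0\notin\mathcal C$. By separation in finite dimension, there is a nonzero linear functional $\Phi$ on $\mathcal L$ with $\Phi\ge0$ on $\mathcal C$ and $\Phi(y_0)\le0$. For real symmetric $X$, write
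\[
\Phi\Big(y\Big(\frac{z}{z+\lambda}X\Big)\Big)=\tr(\Psi(\lambda)X).
\]
Here $\Psi$ is real, symmetric, rational in $\lambda$ and bounded on $(0,\infty)$. Since $e_\chi^\top\Psi e_\chi\ge0$ for all $\chi$, we have $\Psi\succeq0$. Now $\int\tr(\Psi\dd\nu)=\Phi(y_0)\le0$ forces $\Psi$ to vanish on the interval of Lemma~\ref{lem:rep}. Being rational, $\Psi$ vanishes identically. Then $\Phi=0$, a contradiction.

So $y_0\in\mathcal C$. By Carath\'eodory's theorem for cones, $y_0$ is a positive combination of at most $6N$ generators. Lemma~\ref{lem:star} and \eqref{eq:static} give the star.
\end{pf}

\begin{defn}{\em Bottom-up aggregation.}
Fix one node set $\Z$ for all levels, and visit the buses from the leaves to the root. When $p$ is visited, its feeder consists of its non-retained children and their stars. Replace this feeder by one star at $p$ according to Lemma~\ref{lem:one}. The final network, formed by $\V_H$ and its stars, is the aggregated network. Its quantities carry a hat.
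\end{defn}

In this procedure, a bus reports only its own data and at most $6N$ machines to its parent.

\begin{thm}\label{thm:exact}{\em Exact composition across levels.}
Let $K_p$ be the stiffness of the original feeder $\F_p$, and let $\widehat K_p$ be that of the star formed at $p$. Bottom-up aggregation is well defined and preserves the synchronous state of the retained buses. For every $p$, the functions $K_p$ and $\widehat K_p$ agree on $\Z$ and at $z=0$.
\end{thm}
\begin{pf}
We use induction from the leaves. Eliminating first the feeders of the non-retained children $j$ of $p$ gives
\[
K_p=H_0-\sum_jH_{pj}\big(M_jz+(D_j-\gamma M_j)\sigma(z)+H_j^0+K_j\big)^{-1}H_{jp}.
\]
Here $H_j^0$ comes from the terms of $U$ that do not involve $\F_j$, and $K_j=0$ for a leaf. Each matrix in parentheses has positive definite imaginary part on $\CC^+$. At $z=0$ it is positive definite, being a Schur complement in $H_{\F_p}$.

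The feeder seen when $p$ is visited obeys the same formula with $\widehat K_j$ in place of $K_j$. By induction, its stiffness agrees with $K_p$ on $\Z$ and at $0$. Its Hessian is positive definite, because the machine block is positive diagonal and the Schur complement of that block is unchanged. Lemma~\ref{lem:one} therefore applies and completes the induction.
\end{pf}

The error between the nodes can now be estimated once, at the top of the feeder.

\begin{lem}\label{lem:pick}{\em Error between the nodes.}
Let $K,\widehat K$ be holomorphic on $\CC^+$ with $\Im K\succ0$ and $\Im\widehat K\succeq0$, and let them agree on $\Z$. Put $B(z)=\prod_{z'\in\Z}(z-z')/(z-\overline{z'})$. At every point $z\in\CC^+$ with $|B(z)|<1/2$,
\[
\big\|(\Im K)^{-1/2}(\widehat K-K)(\Im K)^{-1/2}\big\|\le\frac{4|B|}{1-2|B|}.
\]
\end{lem}
\begin{pf}
Fix $z$. Apply the map $X\mapsto(\Im K[z])^{-1/2}(X-\Re K[z])(\Im K[z])^{-1/2}$ to both functions, so that $K[z]=\ii I$. The Cayley transforms $\Gamma=(K-\ii I)(K+\ii I)^{-1}$ and $\widehat\Gamma$ are contractions on $\CC^+$ and agree on $\Z$. The Schwarz lemma gives $\|\widehat\Gamma-\Gamma\|\le2|B|$. At the fixed point, $\Gamma=0$ and $\widehat K-\ii I=2\ii\widehat\Gamma(I-\widehat\Gamma)^{-1}$, which proves the bound.
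\end{pf}

\begin{thm}\label{thm:band}{\em Aggregation on a frequency band.}
Let $0<\omega_1<\omega_2$ and $0<\eps<1$, and put
\begin{equation}\label{eq:ell}
\ell=\frac{2(\omega_2-\omega_1)}{\gamma}+\ln\frac{\omega_2}{\omega_1}.
\end{equation}
There is a node set, depending only on $\gamma,\omega_1,\omega_2,\eps$, with the following property. For every network satisfying Assumption~\ref{ass}, bottom-up aggregation uses at most $6\lceil\ell/4\rceil\lceil\log_2(12/\eps)\rceil$ machines per star, and for every feeder
\begin{equation}\label{eq:band}
\big\|(\Im K_p)^{-1/2}(\widehat K_p-K_p)(\Im K_p)^{-1/2}\big\|\le\eps
\quad\text{at }s=\ii\omega,\ \ \omega\in[\omega_1,\omega_2].
\end{equation}
\end{thm}
\begin{pf}
Parametrize the curve $z=-\omega^2+\ii\gamma\omega$ by $x=2\omega/\gamma+\ln\omega$. Its hyperbolic length element satisfies
\[
\frac{|\mathrm dz|}{\Im z}=\frac{\sqrt{4\omega^2+\gamma^2}}{\gamma\omega}\dd\omega\le\mathrm dx .
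\]
For two points of the curve at hyperbolic distance $h$, it follows that
\[
\frac{|z-z'|}{|z-\overline{z'}|}=\tanh\frac h2\le\frac{|x-x'|}2 .
\]
The band is an $x$-interval of length $\ell$. Cover it by $\lceil\ell/4\rceil$ intervals of length $4$, and place $q=\lceil\log_2(12/\eps)\rceil$ Chebyshev nodes in each. The monic Chebyshev polynomial of an interval of length $4$ is bounded by $2$ on that interval. The factors of $B$ from the other intervals have modulus at most one. Hence $|B|\le2\cdot2^{-q}\le\eps/6$ on the band. Theorem~\ref{thm:exact} and Lemma~\ref{lem:pick} give \eqref{eq:band}.
\end{pf}

\section{Stability analysis under local feedback}\label{sec:closed}
Let each retained bus apply the feedback
\begin{equation}\label{eq:local}
u_{i,\omega}=-a_i\xi_{i,1}-c_i\dot\xi_{i,1},\qquad u_{i,v}=-a_i'\xi_{i,2},\qquad a_i,c_i,a_i'\ge0 .
\end{equation}
The distributed LQR of \cite{WSL} has this form when angles are measured against the synchronous frame. Feedback against a moving reference bus falls under Corollary~\ref{cor:control}.

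From now on, $D$ and $H$ include the gains \eqref{eq:local}, and $u$ is an additional input. Assumption~\ref{ass} is unaffected. Eliminating the feeders from \eqref{eq:lin} gives
\begin{equation}\label{eq:S}
S(s)\xi_H=u,\qquad S(s)=M_Hs^2+D_Hs+H_H^0+\diag(K_p(s))_{p\in\V_H}.
\end{equation}
The subscript $H$ refers to the retained buses, $H_H^0$ collects the terms that involve no feeder, and $K_p=0$ for an empty feeder. The aggregated network has the same formula with $\widehat K_p$.

\begin{prop}\label{prop:stab}{\em Equivalence of stability.}
For any node set, under the feedback \eqref{eq:local}, the linearized aggregated network is exponentially stable if and only if the linearized full network is. This holds exactly when $H\succ0$.
\end{prop}
\begin{pf}
Let $H\succ0$ and $(Ms^2+Ds+H)x=0$ with $x\ne0$. Multiplying by $x^*$ gives a scalar equation with coefficients $x^*Mx\ge0$, $x^*Dx>0$ and $x^*Hx>0$. Hence $\Re s<0$. If $H$ is not positive definite, the smallest eigenvalue of $Ms^2+Ds+H$ is nonpositive at $s=0$ and positive for large real $s$. It therefore vanishes at some $s\ge0$.

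This argument applies to both networks. In both, the eliminated block of the Hessian is positive definite, and the Schur complements $S(0)$ and $\widehat S(0)$ coincide by Theorem~\ref{thm:exact}.
\end{pf}

\begin{prop}{\em Closed-loop response on the band.}
Suppose that $H\succ0$, and use the nodes of Theorem~\ref{thm:band}. Let $\xi$ and $\widehat\xi$ be the complex amplitudes of the steady-state responses to the same sinusoidal input of frequency $\omega\in[\omega_1,\omega_2]$. Then
\[
\sum_{i\in\V_H}(\xi_i-\widehat\xi_i)^*D_i(\xi_i-\widehat\xi_i)
\le\Big(\frac{\eps}{1-\eps}\Big)^2\sum_{i\in\V}\xi_i^*D_i\xi_i .
\]
\end{prop}
\begin{pf}
Put $|x|_S^2=x^*(\Im S(\ii\omega))x$. We have $\Im S=\omega D_H+\diag(\Im K_p)$. So \eqref{eq:band} gives $|x^*(\widehat S-S)y|\le\eps|x|_S|y|_S$. The error $x=\xi_H-\widehat\xi_H$ satisfies $Sx=(\widehat S-S)\widehat\xi_H$. Multiplying by $x^*$ and taking imaginary parts yields
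\[
|x|_S\le\eps|\widehat\xi_H|_S\le\eps\big(|\xi_H|_S+|x|_S\big).
\]
It remains to note that $|x|_S^2\ge\omega x^*D_Hx$ and $|\xi_H|_S^2=\Im(\xi_H^*u)=\omega\xi^*D\xi$.
\end{pf}

\section{Performance of the aggregated power system at all frequencies}\label{sec:all}
A general controller needs a model that is accurate at all frequencies. Theorem~\ref{thm:band} does not provide one, since strong lines produce resonances at arbitrarily high frequencies, and a star might introduce new resonances outside the band. We control both effects by adapting the nodes to the spectral measure of the network.

The first lemma is a covering by discs and annuli of the kind used in \cite{Binyamini}. We prove it with the farthest-point ordering of \cite{Gonzalez}.

\begin{lem}\label{lem:cover}{\em Covering independent of scale.}
Let $X\subset\R$ have $J\ge1$ points, and let $t_0>0$. The set $\{\zeta\in\CC:\dist(\zeta,X)\ge t_0\}$ is covered by at most $CJ$ sets of the following two types:
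\begin{enumerate}
\item[(a)] discs $|\zeta-c|\le t_c/10$, where $t_c=\dist(c,X)>0$;
\item[(b)] annuli $2r_1\le|\zeta-x|\le r_2/2$, where $x\in X$, $0<r_1<r_2\le\infty$, and no point $x'\in X$ satisfies $r_1<|x'-x|<r_2$.
\end{enumerate}
\end{lem}
\begin{pf}
Order $X$ as $x_1,\dots,x_J$, so that each $x_j$ is a point farthest from the set of its predecessors. Call this distance $h_j$, with $h_1=\infty$. The sequence $h_j$ is nonincreasing.

Fix $\zeta$ with $t=\dist(\zeta,X)\ge t_0$, and let $X_t=\{x_j:h_j>t/8\}$. This is an initial segment of the ordering, and every point of $X$ lies within $t/8$ of it. Choose $x\in X_t$ with $t\le|\zeta-x|\le9t/8$.

\textbf{Case 1.} Another point of $X_t$ lies within $8t$ of $x$. The later of these two points, say $x_j$, has $t/8<h_j\le8t$ and $|\zeta-x_j|\le10t$. Hence $\zeta$ belongs to
\[
\{\zeta':\ |\zeta'-x_j|\le80h_j,\ \dist(\zeta',X)\ge h_j/8\}.
\]
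A maximal $h_j/80$-separated subset of this set has at most $C$ points. The discs of type (a) centered at these points cover the set. Over all $j$, this uses at most $CJ$ discs.

\textbf{Case 2.} There is no such point. Then every point of $X$ within $7t$ of $x$ lies in $Y=X\cap[x-t/8,x+t/8]$. Put $r_2=\dist(x,X\setminus Y)>7t$. Put $r_1=t_0/8$ if $Y=\{x\}$, and $r_1=\max_{y\in Y}|y-x|$ otherwise. The resulting annulus has type (b), contains $\zeta$, and is determined by $(x,r_1)$.

At most $J$ annuli arise with $Y=\{x\}$. Otherwise let $x_j$ be the first point of $Y\setminus\{x\}$ in the ordering. It comes after $x$, since it is not in $X_t$. At step $j$, the unique nearest previously chosen point of every point of $Y\setminus\{x\}$ is $x$. The farthest-point rule thus gives $h_j=r_1$. So $j$ determines $(x,r_1)$, and there are at most $J$ further annuli.
\end{pf}

\begin{lem}\label{lem:test}{\em Rational test functions.}
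Let $\rho$ be a positive measure on $[\lambda_0,\infty)$, $\lambda_0>0$, of mass at most $a$, where $a\ge1$. Let $0<\alpha\le1/2$. There is a family of real rational functions $g$, of total degree at most $C(a/\alpha)\ln(a/\alpha)$, such that each of them satisfies
\[
0\le g\le1\ \text{ on }\R,\qquad\int g\dd\rho\le3\alpha .
\]
For every $\omega>0$, some member satisfies $|g(\omega^2-\ii\gamma\omega)|\ge1/3$, where the value $\infty$ is allowed.
\end{lem}
\begin{pf}
Let $X$ consist of $\lambda_0$ and the quantiles of $\rho$ at the multiples of $\alpha$ that lie strictly between zero and its mass. Then $|X|\le2a/\alpha$, and every interval disjoint from $X$ has mass at most $\alpha$. The curve $\omega^2-\ii\gamma\omega$ has positive distance $t_0$ from $X$.

Apply Lemma~\ref{lem:cover} and put $q=\lceil\log_4(a/\alpha)\rceil$. To a disc and an annulus assign, respectively,
\[
\frac1{g(\lambda)}=1+\Big(\frac{4(\lambda-c)(\lambda-\bar c)}{t_c^2}\Big)^q,\qquad
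\frac1{g(\lambda)}=1+\Big(\frac{2r_1}{\lambda-x}\Big)^{2q}+\Big(\frac{2(\lambda-x)}{r_2}\Big)^{2q}.
\]
The last term is absent if $r_2=\infty$. Each $g$ has degree at most $4q$ and maps $\R$ into $[0,1]$. Moreover, $g\le4^{-q}$ outside at most two intervals that are disjoint from $X$. Hence $\int g\dd\rho\le2\alpha+a4^{-q}\le3\alpha$.

On an annulus, $|1/g|\le3$. On a disc, $|\Im c|\le t_c$ gives $4|\zeta-c|\,|\zeta-\bar c|\le0.84\,t_c^2$, so $|1/g|\le2$.
\end{pf}

Let $Z=S^{-1}$, and let the subscript $\theta$ select the angle coordinates. Put $M_\theta=\diag(m_i)_{i\in\V_H}$. We consider the two transfer matrices
\[
G(s)=sM_\theta^{1/2}Z_{\theta\theta}(s)M_\theta^{1/2},\qquad
\Pi(s)=\begin{bmatrix}Z(s)\\sZ_{\theta\cdot}(s)\end{bmatrix}.
\]
The first is the inertia-normalized map from active power to frequency. The second maps all inputs to all angles, voltages and frequencies of the retained buses. Let $m_0$ and $d_0$ be the smallest diagonal entries of $M_\theta$ and $D_H$, and let $c_0=\|Z(0)\|$.

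\begin{thm}\label{thm:all}{\em Aggregation at all frequencies.}
Suppose that Assumption~\ref{ass} holds and $H\succ0$, and let $0<\eps<1$. There is a node set, depending on the network, for which bottom-up aggregation uses at most $C(n_H/\eps)\ln(2n_H/\eps)$ machines per star and
\begin{align}
\|G-\widehat G\|_\infty&\le\frac\eps\gamma,\label{eq:G}\\
\|\Pi-\widehat\Pi\|_\infty&\le\eta:=\eps c_0+\sqrt{\frac{2\eps c_0}{\gamma d_0}}+\sqrt{\frac{6\eps}{\gamma m_0d_0}}.\label{eq:Pi}
\end{align}
\end{thm}
\begin{pf}
\emph{Measures.} The matrix $Z[z]$ is a principal block of $A[z]^{-1}$, with $A$ formed for the whole network. As in Lemma~\ref{lem:rep}, $Z[z]=\int\dd\mu/(z+\lambda)$ with $\mu$ supported away from zero. Define
\[
\mu_1=M_\theta^{1/2}\mu_{\theta\theta}M_\theta^{1/2},\qquad \mathrm d\mu_2=\frac{\mathrm d\mu}{c_0\lambda}.
\]
As $z\to+\infty$, all diagonal entries of $A[z]-H$ tend to infinity, and the angle entries equal $m_iz(1+o(1))$. Hence $zZ_{\theta\theta}\to M_\theta^{-1}$, and $\mu_1$ has total mass $I$. The measure $\mu_2$ has mass $Z[0]/c_0$, of trace at most $2n_H$, and
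\begin{equation}\label{eq:mu2}
Z[0]-Z[z]=c_0z\int\frac{\dd\mu_2}{z+\lambda}.
\end{equation}
For any node set, Proposition~\ref{prop:stab} shows that the aggregated network has corresponding measures $\widehat\mu,\widehat\mu_1,\widehat\mu_2$. Since $\widehat Z[0]=Z[0]$, the masses of $\widehat\mu_j$ and $\mu_j$ are equal for $j=1,2$.

\emph{Nodes.} Apply Lemma~\ref{lem:test} to $\tr\mu_1$ and to $\tr\mu_2$, with $a=2n_H$ and $\alpha=\eps/18$. This gives two families. Their members are bounded on $\R$, so their poles are finite, non-real and occur in conjugate pairs. Let $\Z$ list the negatives of their poles in the lower half-plane, with multiplicity. This node set has the stated size.

By Theorem~\ref{thm:exact} and \eqref{eq:S}, $Z$ and $\widehat Z$ agree on $\Z$, and hence also at the conjugate points. The same then holds for the transforms of $\mu_j$ and $\widehat\mu_j$.

Fix $\omega>0$, and put $z=-\omega^2+\ii\gamma\omega$ and $\zeta=-z$. If $\zeta$ is a pole of some $g$, then $z$ is a node and the error at $\omega$ is zero. Otherwise expand $g(\lambda)$ and $(g(\lambda)-g(\zeta))/(\lambda-\zeta)$ in partial fractions. The second function has no constant term and no pole at $\zeta$. Agreement at the nodes and equality of the masses give
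\begin{equation}\label{eq:identity}
\int g\dd\widehat\mu_j=\int g\dd\mu_j,\qquad
g(\zeta)\int\frac{\mathrm d(\mu_j-\widehat\mu_j)}{\lambda-\zeta}=\int\frac{g\dd(\mu_j-\widehat\mu_j)}{\lambda-\zeta}.
\end{equation}
The second identity does not use the masses, so it also holds for $\mu$ and $\widehat\mu$.

\emph{Estimates.} Choose $g$ in the $j$th family with $|g(\zeta)|\ge1/3$. Since $|\lambda-\zeta|\ge\gamma\omega$, the Cauchy--Schwarz inequality for positive matrix measures and \eqref{eq:identity} give
\begin{equation}\label{eq:key}
\Big\|\int\frac{\mathrm d(\mu_j-\widehat\mu_j)}{z+\lambda}\Big\|\le3\cdot\frac{2\cdot3\alpha}{\gamma\omega}=\frac{\eps}{\gamma\omega}.
\end{equation}
For $j=1$, multiplication by $\omega$ proves \eqref{eq:G}.

For $j=2$, \eqref{eq:mu2} and \eqref{eq:key} give $\|Z-\widehat Z\|\le\eps c_0(1+\omega/\gamma)$. Both $\Im S$ and $\Im\widehat S$ are at least $\omega d_0I$, so $\|Z\|,\|\widehat Z\|\le1/(\omega d_0)$. Therefore
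\[
\|Z-\widehat Z\|\le\eps c_0+\min\Big\{\frac{\eps c_0\omega}{\gamma},\frac2{\omega d_0}\Big\}
\le\eps c_0+\sqrt{\frac{2\eps c_0}{\gamma d_0}} .
\]

For the frequency outputs, take $g$ from the first family. We have $g^2\le g$ on $\R$ and $\int|\lambda-\zeta|^{-2}\dd\mu=-\Im Z/(\gamma\omega)$. Hence
\[
\Big\|\int\frac{g\dd\mu_{\theta\cdot}}{\lambda-\zeta}\Big\|^2
\le\Big\|\int g^2\dd\mu_{\theta\theta}\Big\|\,\Big\|\int\frac{\dd\mu}{|\lambda-\zeta|^2}\Big\|
\le\frac{3\alpha}{m_0}\cdot\frac1{\gamma\omega^2d_0}.
\]
The same bound holds for $\widehat\mu$. The second identity of \eqref{eq:identity} now gives
\[
\omega\|(Z-\widehat Z)_{\theta\cdot}\|\le6\sqrt{\frac{3\alpha}{\gamma m_0d_0}}=\sqrt{\frac{6\eps}{\gamma m_0d_0}}.
\]
Adding the bounds for the two blocks of $\Pi$ proves \eqref{eq:Pi}.
\end{pf}

\begin{rem}
The scale $1/\gamma$ in \eqref{eq:G} is the peak gain of a single machine with unit inertia and damping $\gamma$. If the open-loop Hessian is positive semidefinite and the gains $a_i,a_i'$ are positive, then $c_0\le1/\min_i\min\{a_i,a_i'\}$. In that case $\eta$ is bounded in terms of $\eps$, $\gamma$ and the local data of the retained buses alone.
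\end{rem}

\begin{cor}\label{cor:control}{\em Transfer of a controller to the full network.}
In the setting of Theorem~\ref{thm:all}, let $y$ be the output of $\Pi$. Let $u=-F(s)y$ be any proper finite-dimensional linear controller that internally stabilizes the linearized aggregated network, and put $\widehat T=F(I+\widehat\Pi F)^{-1}$. If $\eta\|\widehat T\|_\infty<1$, then this controller makes the synchronous state of the full nonlinear network locally exponentially stable. The two linearized closed-loop maps from an input disturbance to $y$ differ by
\[
(I-\Pi T)(\Pi-\widehat\Pi)(I-\widehat T\widehat\Pi),\qquad\text{where}\quad
\|T\|_\infty\le\frac{\|\widehat T\|_\infty}{1-\eta\|\widehat T\|_\infty}.
\]
\end{cor}
\begin{pf}
Put $T=F(I+\Pi F)^{-1}=\widehat T\big(I+(\Pi-\widehat\Pi)\widehat T\big)^{-1}$. By the small-gain theorem, $T$ is stable and has the stated bound. The plant is exponentially stable, and any hidden modes of the controller are stable by hypothesis. So the full linearized loop is internally stable, and Lyapunov's linearization theorem applies. The formula follows by expanding $(I+\Pi F)^{-1}\Pi-\widehat\Pi(I+F\widehat\Pi)^{-1}$.
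\end{pf}

\section{Lower bounds on the order of an equivalent}\label{sec:lower}
We finally compare stars with models that have no physical structure. A \emph{linear model of order $n$} is a real rational function with at most $n$ poles, counted with multiplicity, that is $O(|s|^2)$ at infinity. The stiffness $ms^2+ds$ of a coherent aggregate has order zero. Each entry of the stiffness of a star with $r$ machines has order $2r$.

\begin{thm}\label{thm:lower}{\em Necessary order.} Let $\gamma>0$.
\begin{itemize}
\item[(a)] For every band and every $0<\eps\le1/11$, there is a feeder satisfying Assumption~\ref{ass} with the following property. If a linear model $R$ of order $n$ satisfies $|R-K_{\theta\theta}|\le\eps|K_{\theta\theta}|$ on the band, then
\[
n\ge\frac{\ell}{17}\ln\frac1{4\eps}-2 .
\]
\item[(b)] For every integer $J\ge1$ and $\eps=1/(4J)$, there is a network as in Theorem~\ref{thm:all}, with $n_H=1$, for which every linear model $R$ with $\|G-R\|_\infty\le\eps/\gamma$ has order at least $1/(2\eps)$.
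\end{itemize}
\end{thm}

The accuracy required in (a) is weaker than \eqref{eq:band}.

\begin{pf}
Both examples are obtained from stars \eqref{eq:star} with $\chi_j=0$. All angle differences are then zero, so the angle and voltage dynamics decouple. We may therefore give each machine a stable voltage equation without changing the angle response. Increasing all dampings by an arbitrarily small amount then ensures Assumption~\ref{ass}.

\emph{Proof of (a).} Put $w=\sqrt z$. Let $\varphi$ be holomorphic for $\Re w>0$, real for $w>0$, and bounded by one. Brune's inequality \cite{Brune} states that a positive real function $f$ satisfies $|\arg f(w)|\le|\arg w|$. Applied to $1\pm\varphi$, it shows that $(1\pm\varphi)/w$ has the form \eqref{eq:stieltjes} as a function of $z$. There is no atom at zero, since $w(1\pm\varphi)\to0$ as $z\to0$. Discretizing the integral, we find two finite feeders whose entries $K_{\theta\theta}$ are arbitrarily close to $w(1+\varphi)$ and $w(1-\varphi)$ on the band.

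Suppose that $|\varphi|\ge3\eps$ on the band, and that $\arg\varphi$ has a net change of absolute value $\Theta$ along it. Suppose also that both feeders have models $R_\pm$ of order $n$ with the required accuracy. For sufficiently fine discretizations, $R=R_+-R_-$ satisfies
\[
|R-2w\varphi|\le5\eps|w|<|2w\varphi|\quad\text{on the band}.
\]
So $R$ has no zero or pole on the band, and its argument stays within $\pi/2$ of $\arg(w\varphi)$. Since $\arg w\in(\pi/4,\pi/2)$ there, $\arg R$ changes by at least $\Theta-5\pi/4$.

On the other hand, $R$ has at most $2n$ poles and $2n+2$ zeros in $s$. Along the band, a real one changes the argument by at most $\pi/2$, and a conjugate pair by at most $\pi$. Hence
\begin{equation}\label{eq:wind}
(2n+1)\pi\ge\Theta-5\pi/4 .
\end{equation}

Put $L=\ln(1/(4\eps))\ge1$. The first choice is
\[
\varphi=\exp\Big(-\frac{2L}{\gamma}\sqrt{z+\gamma^2/4}\Big).
\]
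On the band it equals $4\eps\,e^{-2\ii L\omega/\gamma}$, so $\Theta=2L(\omega_2-\omega_1)/\gamma$. The second choice is
\[
\varphi=\frac{\cos\big((4L/\pi)\ln w\big)}{\cosh2L}.
\]
The inequalities $|\sinh y|\le|\cos(x+\ii y)|\le\cosh y$ show that $|\varphi|\le1$ for $\Re w>0$, and that $|\varphi|\ge\sinh L/\cosh2L\ge3\eps$ on the band. On the band we have $y\ge1$ in the identity
\[
\cos(x+\ii y)=\tfrac12e^{y-\ii x}\big(1+e^{2\ii x-2y}\big).
\]
Since $|w|^2=\omega\sqrt{\omega^2+\gamma^2}$, this gives $\Theta\ge(2L/\pi)\ln(\omega_2/\omega_1)-1$.

Take the better of the two choices. By \eqref{eq:wind}, one of its two feeders requires
\[
n+2\ge L\max\Big\{\frac{\omega_2-\omega_1}{\pi\gamma},\ \frac1{\pi^2}\ln\frac{\omega_2}{\omega_1}\Big\}
\ge\frac{L\ell}{2\pi+\pi^2}\ge\frac{L\ell}{17}.
\]

\emph{Proof of (b).} Let $W[z]=J^{-1}\sum_{j=1}^J(z+\lambda_j)^{-1}$ with distinct $\lambda_j>0$. The zeros of $W$ are simple and interlace its poles. Hence
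\[
\frac1{W[z]}=z+a+\sum_{j=1}^{J-1}\kappa_j\frac{z}{z+\lambda_j'}
\]
with $a,\kappa_j,\lambda_j'>0$. This describes one retained bus with unit inertia, damping $\gamma$ and angle gain $a$, together with a star. Its response is
\[
G(s)=\frac1J\sum_{j=1}^J\frac{s}{s^2+\gamma s+\lambda_j}.
\]
Choose the frequencies $\sqrt{\lambda_j}$ sufficiently far apart. Then $\Re G>7/(8J\gamma)$ at each of them, while $\Re G<1/(8J\gamma)$ at $J+1$ positive frequencies that interlace them. These strict inequalities survive the small increase of the dampings.

If $\|G-R\|_\infty\le1/(4J\gamma)$, then $R$ is proper, and $\Re R(\ii\omega)-1/(2J\gamma)$ changes sign at least $2J$ times for $\omega>0$. For a proper model of order $n$, the numerator of this function is a polynomial in $\omega^2$ of degree at most $n$. Thus $n\ge2J=1/(2\eps)$.
\end{pf}

\section{Conclusion}\label{sec:conclusion}
For a lossless radial network with stable feeders and a common lower bound on the damping-to-inertia ratios, small-signal aggregation does not require coherency. The lower levels can be replaced by classical machines whose number is independent of the size and depth of the network. Because all levels interpolate at the same nodes, no error accumulates on the way up. The number of machines has optimal order on a frequency band. At all frequencies, its dependence on the accuracy is optimal up to a logarithm.

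The results concern the linearization at one synchronous state, with inputs at the retained buses. They establish the existence of the stars, but do not bound their parameters or the cost of computing them. The nodes of Theorem~\ref{thm:all} also require knowledge of the whole network, unlike those of Theorem~\ref{thm:band}. Lossy lines, large disturbances and the optimal dependence on $n_H$ remain open.

\end{document}
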